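# Global Nonsmooth DC Optimization in Smoothed Polynomial Time for Problems of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the global minimization over a cube of a sum of $N$ difference of convex (DC) terms. Each term depends on at most $w$ linear forms, and the terms are coupled along a given tree of width at most $w$. Their convex components are arbitrary $L$-Lipschitz functions, known only through values and subgradients. We give a deterministic method that always returns a global $\varepsilon$-minimizer. Suppose that $w$ is fixed and that a random linear term, with independent uniform coefficients of size $\sigma$, is added to the objective. Then, with probability at least $1-\beta$, the number of oracle calls and real arithmetic operations is polynomial in $N$, $L/\sigma$, $1/\beta$ and $\log(L/\varepsilon)$. The proof rests on an isolation theorem: with high probability, a given convex component is almost affine on the nearly optimal points. The result extends to DC constraints that are relaxed by a random amount and satisfied within $\varepsilon$. For deterministic methods that are always correct, both the perturbation and the access to the components are necessary, and the degree of the polynomial must grow linearly with $w$.

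**Keywords:** Nonsmooth optimization, Global optimization, DC functions, Smoothed analysis, $\varepsilon$-subdifferential, Branch-width

## 1 Introduction

We consider the problem

$$
\begin{cases}\text{minimize} & f(x)=f_1(x)-f_2(x)-v^Tx\\ \text{subject to} & x\in X=[-1,1]^n,\end{cases}\tag{1}
$$

where the DC components are sums

$$
f_i(x)=\sum_{t=1}^N f_{i,t}(A_tx),\qquad i=1,2.
$$

The functions $f_{i,t}$ are convex and $L$-Lipschitz, and each matrix $A_t$ has at most $w$ rows. The problem has *width* at most $w$ if the terms can be split recursively into groups, each of which shares at most $w$ independent linear forms with the remaining terms. Chained problems, problems of bounded treewidth, and separable problems with a few dense coupling terms have bounded width however large $n$ is.

Our starting point is the proximal bundle method of Joki, Bagirov, Karmitsa and Mäkelä [11], which treats the two DC components separately. It is proved to reach an approximately critical point, but its authors observed that it found a global minimizer in 44 of 46 tests. The two exceptions, on which all the tested solvers failed, were the largest instances of the chained function $\sum_i x_i^2-\sum_i|x_i-x_{i-1}|$. This raises the question whether some method using the components separately can be guaranteed to solve nearly every large problem of this kind globally, accurately and quickly.

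One cannot expect this for every problem. For a nonzero integer vector $a$, the function
$$
|a^Tx|/\|a\|+\textstyle\sum_i(1-|x_i|)
$$
has width one. Its minimum on $X$ is zero if the partition problem for $a$ has a solution, and it is at least $1/\|a\|$ otherwise. High accuracy is therefore NP-hard. We interpret "nearly every" in the sense of smoothed analysis [21], by drawing $v$ uniformly from $[-\sigma,\sigma]^n$.

Our main result is Theorem 5.7. Under assumptions **A1**–**A3** of Section 2 and for $\sigma,\varepsilon\in(0,L]$, the method of this paper returns a global $\varepsilon$-minimizer for every such $v$. With probability at least $1-\beta$ it uses at most

$$
C_w\left(\frac{NL\,\ell}{\sigma\beta}\right)^{68w},\qquad \ell=\left\lceil\log_2\frac{18N^4L}{\varepsilon}\right\rceil,\tag{2}
$$

oracle calls and real arithmetic operations, where $C_w$ depends only on $w$. This count includes the solution of all subproblems. No smoothness, semialgebraicity or growth condition is assumed.

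Global DC methods have a long history [9]. Pirani and Ulus [16] prove finite termination of an adaptive cutting plane method. For smooth components, Pirani [15] bounds the number of its global subproblems by $O(\varepsilon^{-d/2})$, where $d$ is the number of curved directions of $f_1$. For polynomial problems of bounded treewidth, Bienstock and Muñoz [4] construct linear programming approximations of size polynomial in $1/\varepsilon$. These bounds are exponential in the number of correct digits.

The closest model for our result is the theorem of Beier and Vöcking [3], who turn pseudopolynomial algorithms for binary problems into smoothed polynomial ones (see also [19]). We use their notion of smoothed polynomial time. Their proof, like the isolation lemma of [14], uses the gap between the best and the second best solution, and a continuous problem has no such gap. Smoothed bounds are also known for low-rank quasi-concave minimization over integral polytopes [12] and for local methods in smooth optimization [5]. To our knowledge, no bound of the type (2) was known for problem (1).

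The main obstacle is nonsmoothness. Generic linear perturbations give quadratic growth, for example in semialgebraic problems [7]. To profit from such growth, branch-and-bound methods need bounds that are accurate to second order [8]. This accuracy is lost at a kink, and the components may have kinks through the minimizer for an open set of vectors $v$. Theorem 5.5 replaces both second-order accuracy and the discrete gap. It shows that, with high probability, each component is affine on the set of $\eta$-minimizers up to an error of polynomial size times $\eta$. After a change of variables adapted to this set, one more correct digit requires only a coarse solution of a problem of the same width.

Section 2 fixes the assumptions. Section 3 introduces the rescaled model and Section 4 the algorithm. Convergence and complexity are proved in Section 5. Section 6 treats examples, constraints and lower bounds, and Section 7 concludes.

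## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $|S|$ for the Lebesgue measure of $S$. The symbols $C_w$ and $C_d$ denote constants that depend only on the subscript and may change from line to line. For convex analysis we refer to [18].

Let $\Phi:\mathbb R^d\to\mathbb R$ be convex with conjugate $\Phi^*$. The gap
$$
\Gamma_\Phi(y,\zeta)=\Phi(y)+\Phi^*(\zeta)-\zeta^Ty
$$
is nonnegative and convex in $\zeta$. The *$\rho$-subdifferential* of $\Phi$ is the compact convex set $\partial_\rho\Phi(y)=\{\zeta\mid\Gamma_\Phi(y,\zeta)\le\rho\}$. We denote the second difference of $\Phi$, and the extent of a compact set $W$ in the direction $z$, by
$$
\Delta\Phi(y;z)=\Phi(y+z)+\Phi(y-z)-2\Phi(y),\qquad \omega(W,z)=\max_{\zeta,\zeta'\in W}(\zeta-\zeta')^Tz .
$$

For $I\subseteq\{1,\dots,N\}$, let $A_I$ be obtained by stacking the matrices $A_t$, $t\in I$, and let $I^c$ be the complement of $I$. We assume the following throughout.

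- **A1** Each $A_t\in\mathbb R^{d_t\times n}$ has orthonormal rows and $1\le d_t\le w$. For $t\le n$ we have $A_tx=x_t$. These first terms may be zero, and $N\ge n$.
- **A2** Each $f_{i,t}:\mathbb R^{d_t}\to\mathbb R$ is convex and Lipschitz with a known constant $L$. An oracle gives its value and one arbitrary subgradient at any point. Moreover, $\|v\|_\infty\le L$.
- **A3** A rooted binary tree with leaves $1,\dots,N$ is given. Every node, identified with the set $I$ of leaves below it, satisfies
$$\operatorname{rank}A_I+\operatorname{rank}A_{I^c}-n\le w.$$

Assumption **A3** is a branch-width condition [17], in a form similar to that used for integer programs in [6]. An *operation* is an oracle call, or an exact addition, subtraction, multiplication, division or comparison of real numbers.

We first remove the constraint. The function $f_1-f_2$ is $2NL$-Lipschitz. For $t\le n$, add $6NL\max\{0,|x_t|-1\}$ to $f_{1,t}$. This leaves $f$ unchanged on $X$. Whenever $\|v\|_\infty\le3L$, projecting an infeasible point onto $X$ now strictly decreases $f$.

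Until the end of Section 5 we use these modified components and minimize $f$ over $\mathbb R^n$. Then $f$ is $9N^2L$-Lipschitz, and
$$
\varphi_t=f_{1,t}+f_{2,t}
$$
is $8NL$-Lipschitz. The optimal value is denoted by $f_{\rm opt}$, and $x$ is an *$\eta$-minimizer* if $f(x)\le f_{\rm opt}+\eta$.

The function $\mathcal G(v)=\max_x\{v^Tx-f_1(x)+f_2(x)\}$ is convex and continuous on $[-3L,3L]^n$, since the maximum is attained in $X$. For the analysis we define
$$
\Sigma_\eta(v)=\{x\mid \mathcal G(v')\ge\mathcal G(v)+x^T(v'-v)-\eta\ \text{ for all }v'\in[-3L,3L]^n\},
$$
$$
Z_t(\eta)=A_t\big(\Sigma_\eta(v)-\Sigma_\eta(v)\big).
$$
The set $\Sigma_\eta(v)$ is convex and contains every $\eta$-minimizer. The set $Z_t(\eta)$ is convex and symmetric. The midpoint of a global minimizer and a point of $\Sigma_{2\eta}(v)$ lies in $\Sigma_\eta(v)$, and hence
$$
Z_t(2\eta)\subseteq2Z_t(\eta).\tag{3}
$$

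We also need a standard consequence of orthogonalization with pivoting.

**LEMMA 2.1.** *Let $C$ be a set of $k$ vectors spanning $\mathbb R^d$. In $O(d^2k)$ operations one can find an invertible matrix $M$ such that*
$$
C\subseteq M[-1,1]^d\subseteq2^d\operatorname{conv}(C\cup-C).
$$

*Proof.* For $j=1,\dots,d$, choose $c_j\in C$ farthest from the span of $c_1,\dots,c_{j-1}$, and let $b_j$ be its component orthogonal to that span. Put $M=(b_1,\dots,b_d)$. Every $c\in C$ satisfies $|c^Tb_j|\le\|b_j\|^2$, which gives the first inclusion. In particular, $b_j=c_j-\sum_{i<j}\theta_{ij}b_i$ with $|\theta_{ij}|\le1$. By induction $b_j\in2^{j-1}\operatorname{conv}(C\cup-C)$, and summing gives the second inclusion. □

## 3 Rescaled model for DC functions

At iteration $k$ we have an $\eta_k$-minimizer $x_k$ and invertible matrices $M_t\in\mathbb R^{d_t\times d_t}$. With $Q_t=[-1,1]^{d_t}$, the set $A_tx_k+M_tQ_t$ serves as a trust region for the term $t$. Put
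$$
\eta=\eta_k/2,\qquad D=\textstyle\sum_td_t,\qquad m=2^wN\ge D.
$$

Each term gets its own variable $y_t\in\mathbb R^{d_t}$. The linear map
$$
Bz=(M_t^{-1}A_tz)_{t=1}^N\in\mathbb R^D
$$
is injective by **A1**. Let $B^+=(B^TB)^{-1}B^T$, and let $\Pi=\mathrm{Id}-BB^+$ be the orthogonal projection onto the complement of its range.

Take $\xi_{i,t}\in\partial f_{i,t}(A_tx_k)$ and form the *linearization errors*
$$
\alpha_{i,t}(y_t)=f_{i,t}(A_tx_k+M_ty_t)-f_{i,t}(A_tx_k)-\xi_{i,t}^TM_ty_t .
$$
As in [11], they are formed separately for the two components, so they are nonnegative. They are also convex. Thus they are bounded on $3Q_t$ by the computable number
$$
\Lambda_t=\max\{\alpha_{1,t}(y_t)+\alpha_{2,t}(y_t)\mid y_t\in\{-3,3\}^{d_t}\}.
$$

Next, let $a=(B^+)^T\big(\sum_tA_t^T(\xi_{1,t}-\xi_{2,t})-v\big)$, which lies in the range of $B$, and define
$$
h(y)=\sum_th_t(y_t),\qquad h_t(y_t)=a_t^Ty_t+\alpha_{1,t}(y_t)-\alpha_{2,t}(y_t).
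$$
Since $B^+B=\mathrm{Id}$, we have
$$
f(x_k+z)=f(x_k)+h(Bz)\quad\text{for all }z\in\mathbb R^n.\tag{4}
$$

Finally, set
$$
\Lambda=\eta_k+\sum_t\Lambda_t,\qquad\kappa=\Lambda/\eta\ge2,\qquad\mu=128m^3\kappa\Lambda,\qquad q=\lceil32m^2\kappa\rceil .
$$
The *rescaled model* is
$$
H(y)=h(y)+\mu\|\Pi y\|^2 .
$$
It will be minimized on the product of the grids $Y_t=Q_t\cap q^{-1}\mathbb Z^{d_t}$.

**LEMMA 3.1.** *The model has the following properties.*

*(i) The function $h$ is $3\Lambda$-Lipschitz on $[-2,2]^D$.*

*(ii) If $y\in[-1,1]^D$ and $H(y)\le\Lambda$, then $\|\Pi y\|\le1/(8m)$ and*
$$f(x_k+B^+y)\le f(x_k)+H(y)+\eta/4.$$

*(iii) If $y$ and $B(x-x_k)$ lie in $[-1,1]^D$ and differ by at most $1/q$ in each coordinate, then $H(y)\le f(x)-f(x_k)+\eta/4$.*

*Proof.* (i) Each $\alpha_{i,t}$ is convex with values in $[0,\Lambda_t]$ on $3Q_t$, so it is $\Lambda_t$-Lipschitz on $2Q_t$. It remains to show that $\|a\|\le\Lambda$. If $a\ne0$, the point $y=-a/\|a\|$ lies in the range of $B$. Since $x_k$ is an $\eta_k$-minimizer, (4) gives
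$$
-\eta_k\le h(y)\le-\|a\|+\textstyle\sum_t\Lambda_t .
$$

(ii) By (i) and $h(0)=0$, we have $\mu\|\Pi y\|^2\le\Lambda+3\Lambda\sqrt D\le4m\Lambda$. As $\mu\ge256m^3\Lambda$, the first claim follows. Hence $BB^+y=y-\Pi y\in[-2,2]^D$, and
$$
h(BB^+y)\le h(y)+3\Lambda\|\Pi y\|\le H(y)+\frac{9\Lambda^2}{4\mu}\le H(y)+\frac\eta4 .
$$
Now apply (4).

(iii) Since $\Pi B=0$, property (i) and (4) give
$$
H(y)-f(x)+f(x_k)\le\frac{3\Lambda\sqrt D}{q}+\frac{\mu D}{q^2}\le\frac{3\eta}{32}+\frac\eta8<\frac\eta4 .\qquad\square
$$

The model can be minimized by dynamic programming with a trimmed state space, a technique that goes back to [10]. Put $R=(2049m^6\kappa^2)^w$. Each grid $Y_t$ has at most $R$ points.

**LEMMA 3.2.** *Let $Y_t'\subseteq Y_t$ be nonempty sets on which the values of $h_t$ are known. A point minimizing $H$ over $\prod_tY_t'$ within $\eta/4$ can be found in $O(m^3R^3)$ operations.*

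*Proof.* For a set $I$ of terms, put $H_I(y_I)=\sum_{t\in I}h_t(y_t)+\mu y_I^T\Pi_{II}y_I$. Then
$$
H(y)=H_I(y_I)+H_{I^c}(y_{I^c})+2\mu\,y_{I^c}^T\Pi_{I^cI}y_I .\tag{5}
$$
We call $\Pi_{I^cI}y_I$ the *state* of $y_I$. On the grid its norm is at most $m$.

The state vanishes if $(y_I,0)$ belongs to the range of $B$. It also vanishes if $(y_I,0)$ is orthogonal to that range. These conditions define orthogonal subspaces of dimensions $n-\operatorname{rank}A_{I^c}$ and $\sum_{t\in I}d_t-\operatorname{rank}A_I$. By **A3**, the states at a node $I$ therefore lie in a subspace of dimension at most $w$.

We build a list for every node, starting from the lists $Y'_t$ at the leaves. At an inner node $I$, the candidates are all pairs of members of the two lists below it. Let
$$
\gamma=\frac{\eta}{8\mu m^2}=\frac1{1024m^5\kappa^2}.
$$
Repeatedly retain a remaining candidate with the least value of $H_I$, and remove all candidates whose states are within $\gamma$ of its state. The retained states are more than $\gamma$ apart. By comparison of volumes there are at most $(1+2m/\gamma)^w\le R$ of them. Thus one node costs $O(m^2R^3)$ operations. We return the best member of the list at the root.

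To bound the error, start with a minimizer $y$ of $H$ over $\prod_tY'_t$ and visit the inner nodes, children before parents. When $I$ is visited, $y_I$ is a candidate. Replace it by the retained candidate that caused its removal. By (5), this increases $H$ by at most $2\mu m\gamma=\eta/(4m)$. After fewer than $m$ replacements, $y$ belongs to the list at the root. □

The cost depends on the accuracy only through the ratio $\kappa$. It does not depend on the condition numbers of the matrices $M_t$.

## 4 Minimization algorithm

A main iteration halves the error and then fits each trust region to the grid cells that may still contain a solution. The second step is a form of optimality-based range reduction [20], in which the regions are allowed to rotate.

**ALGORITHM 4.1. Main iteration**

**Step 0.** *(Model)* From $x_k$, $\eta_k$ and the matrices $M_t$, construct the model of Section 3. Evaluate each $h_t$ on $Y_t$.

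**Step 1.** *(Subproblems)* For every $t$ and every $p\in Y_t$, apply Lemma 3.2 with $Y'_t=\{p\}$ and the other grids unchanged. Denote the result by $y^{t,p}$.

**Step 2.** *(New point)* Let $\bar y$ be one of these results with the least value of $H$. Set $x_{k+1}=x_k+B^+\bar y$ and $\eta_{k+1}=\eta$.

**Step 3.** *(Deletion)* For each $t$, set
$$P_t=\{p\in Y_t\mid H(y^{t,p})\le H(\bar y)+3\eta/4\}.$$

**Step 4.** *(Region update)* For each $t$, obtain the next matrix $M_t$ by applying Lemma 2.1 to
$$
C_t=\{A_t(x_k-x_{k+1})+M_t(p+s/q)\mid p\in P_t,\ s\in\{-1,1\}^{d_t}\}.
$$

**ALGORITHM 4.2. Global method for DC functions of bounded width**

**Data:** The tolerance $\varepsilon\in(0,L]$.

**Step 0.** *(Initialization)* Set $k=0$, $x_0=0$, $\eta_0=18N^4L$ and $M_t=n\,\mathrm{Id}$ for all $t$.

**Step 1.** *(Stopping test)* If $\eta_k\le\varepsilon$, return the projection of $x_k$ onto $X$.

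**Step 2.** *(Main iteration)* Run Algorithm 4.1, increase $k$ by one and return to Step 1.

The method is deterministic and does not use $\sigma$ or $\beta$. It performs exactly $\ell$ main iterations, with $\ell$ as in (2).

## 5 Convergence

### 5.1 Global optimality

**LEMMA 5.1.** *Algorithm 4.2 is well defined. At the start of iteration $k$ the following hold for all $t$:*

*(i) $x_k$ is an $\eta_k$-minimizer;*

*(ii) $A_t(x^*-x_k)\in M_tQ_t$ for every global minimizer $x^*$;*

*(iii) $M_tQ_t\subseteq2^{w+1}Z_t(2\eta_k)$.*

*Proof.* Let $k=0$. Property (ii) holds because $x^*\in X$. For $y\in nQ_t$, the point $A_t^Ty$ is within $2N^2$ of $x^*$, so it is an $\eta_0$-minimizer. This gives (i). It also gives (iii), since $y=A_t(A_t^Ty-0)$.

Suppose that the properties hold for $k$, and put $h^*=f_{\rm opt}-f(x_k)\le0$. Let $x^*$ be a global minimizer. By (ii), the point $y^*=B(x^*-x_k)$ lies in $[-1,1]^D$. Round it to a grid point $\hat y$. Lemmas 3.1(iii) and 3.2 yield
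$$
H(\bar y)\le H(y^{t,\hat y_t})\le h^*+\eta/2\quad\text{for all }t.\tag{6}
$$
Hence Lemma 3.1(ii) applies to $\bar y$, and
$$
h^*\le f(x_{k+1})-f(x_k)\le H(\bar y)+\eta/4\le h^*+3\eta/4 .\tag{7}
$$
This proves (i) for $k+1$.

By (6) and (7), we have $\hat y_t\in P_t$. In particular $P_t$ is nonempty, so $C_t$ spans $\mathbb R^{d_t}$. Moreover,
$$
A_t(x^*-x_{k+1})=A_t(x_k-x_{k+1})+M_ty_t^*\in\operatorname{conv}C_t ,
$$
and Lemma 2.1 gives (ii) for $k+1$.

Finally, let $p\in P_t$ and $y=y^{t,p}$. Then $H(y)\le h^*+5\eta/4\le\Lambda$. By Lemma 3.1(ii), the point $x=x_k+B^+y$ is a $2\eta$-minimizer and $\|\Pi y\|\le2^{-w-3}$. We also have $1/q\le2^{-w-3}$. The elements of $C_t$ that come from $p$ can therefore be written as
$$
A_t(x-x_{k+1})+M_t\big((\Pi y)_t+s/q\big)\in Z_t(2\eta)+2^{-w-2}M_tQ_t .
$$
By (iii) and (3), $M_tQ_t\subseteq2^{w+2}Z_t(2\eta)$. Thus $C_t\subseteq2Z_t(2\eta)$, and Lemma 2.1 gives (iii) for $k+1$. □

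### 5.2 An isolation theorem

It remains to bound $\kappa$. We need three lemmas on convex functions. The first uses the gradient of a logarithmic Laplace transform as a change of variables, an idea that we take from Klartag [13].

**LEMMA 5.2.** *Let $\Phi:\mathbb R^d\to\mathbb R$ be convex, and suppose that $\operatorname{dom}\Phi^*$ is bounded and has nonempty interior. Then for every $\rho>0$,*
$$
\int_{\mathbb R^d}|\partial_\rho\Phi(p)|^2\,dp\le\Big(\frac{4\pi e^2\rho}{d}\Big)^d\,|\operatorname{dom}\Phi^*| .
$$

*Proof.* Put $\theta=2\rho/d$ and
$$
J(p)=\int e^{-\Gamma_\Phi(p,\zeta)/\theta}d\zeta,\qquad\psi(p)=\theta\log\int e^{(p^T\zeta-\Phi^*(\zeta))/\theta}d\zeta .
$$
Let $\nu_p$ be the probability distribution with density $e^{-\Gamma_\Phi(p,\cdot)/\theta}/J(p)$. Differentiation under the integral shows that $\nabla\psi(p)$ is its mean and that $\theta\nabla^2\psi(p)$ is its covariance matrix, which is positive definite. Thus $\nabla\psi$ is injective with values in the closure of $\operatorname{dom}\Phi^*$, and
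$$
\int\det\nabla^2\psi(p)\,dp\le|\operatorname{dom}\Phi^*| .
$$
The density of $\nu_p$ is at most $1/J(p)$, so its entropy is at least $\log J(p)$. Among distributions with a given covariance, the Gaussian has the largest entropy. Hence
$$
J(p)^2\le(2\pi e\theta)^d\det\nabla^2\psi(p).
$$
Since $J(p)\ge e^{-d/2}|\partial_\rho\Phi(p)|$, integration gives the claim. □

**LEMMA 5.3.** *Let $\Phi:\mathbb R^d\to\mathbb R$ be convex, $\rho>0$ and $W=\partial_\rho\Phi(y)$. If $\omega(W,z)\le\rho/2$, then $\Delta\Phi(y;z)\le\rho$ and*
$$
\Phi(y+z)-\Phi(y)-\zeta^Tz\le\rho\quad\text{for all }\zeta\in W.
$$

*Proof.* Take $\xi\in\partial\Phi(y)$ and $\xi'\in\partial\Phi(y+z)$. The numbers $\alpha=\Phi(y+z)-\Phi(y)-\xi^Tz$ and $\Gamma=\Gamma_\Phi(y,\xi')$ are nonnegative, and $\alpha+\Gamma=(\xi'-\xi)^Tz$.

For $\theta=\rho/\max\{\rho,\Gamma\}$, convexity of the gap gives $\xi+\theta(\xi'-\xi)\in W$. Therefore $\alpha+\Gamma\le\frac12\max\{\rho,\Gamma\}$. This forces $\Gamma\le\rho$ and then $\alpha\le\rho/2$. Adding the same bound for $-z$ gives the first claim. Adding $(\xi-\zeta)^Tz\le\rho/2$ gives the second. □

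**LEMMA 5.4.** *Let $\chi:\mathbb R\to[0,\infty]$ be closed and convex, let $0<\eta\le\rho$ and $\gamma>0$, and suppose that $J=\{s\mid\chi(s)\le2\rho\}$ is bounded. Let $T$ be the set of points of $J$ at which $\chi$ has two $\eta$-subgradients differing by more than $\gamma\rho$. Then $|T|\le24\gamma^{-1}\sqrt{\eta/\rho}$.*

*Proof.* Put $\delta=4\eta/(\gamma\rho)$ and $\theta=8\gamma^{-1}\sqrt{\eta/\rho}\ge2\delta$. At a point $s\in T$, the two subgradient inequalities give
$$
\Delta\chi(s;\delta)>\gamma\rho\delta-2\eta=2\eta .
$$
We may assume that $|J|>2\theta$. Let $[s_0,s_1]$ be obtained by removing an interval of length $\theta$ from each end of $J$. On $[s_0-\delta,s_1+\delta]$ the function $\chi$ is Lipschitz with constant $4\rho/\theta$. Therefore
$$
\int_{s_0}^{s_1}\Delta\chi(s;\delta)\,ds=\Big(\int_{s_1}^{s_1+\delta}-\int_{s_0}^{s_0+\delta}\Big)\big(\chi(s)-\chi(s-\delta)\big)\,ds\le\frac{8\rho\delta^2}{\theta}=2\eta\theta .
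$$
The integrand on the left is nonnegative. Hence $|T\cap[s_0,s_1]|\le\theta$ and $|T|\le3\theta$. □

We can now prove the isolation theorem. Its proof pairs a region around a point with a polar region of slopes. Such pairings are familiar from polytope approximation with Macbeath regions and the Mahler volume [1]. All exceptional sets in this subsection are projections of countable unions of compact sets, so they are measurable.

**THEOREM 5.5.** *Let $V\subset\mathbb R^d$ be the closed ball of radius $r>0$ about the origin, and let $G:V\to\mathbb R$ be convex and continuous. For $u\in V$ and $\eta>0$, put*
$$
S_\eta(u)=\{y\mid G(u')\ge G(u)+y^T(u'-u)-\eta\ \text{ for all }u'\in V\}.
$$
*Let $\varphi:\mathbb R^d\to\mathbb R$ be convex and $L'$-Lipschitz, and let $\lambda\ge1$ and $K>0$. Let $E$ be the set of $u\in V$ such that*
$$
\Delta\varphi\big(y;\lambda(y'-y'')\big)>K\eta\quad\text{for some }y,y',y''\in S_\eta(u).
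$$
*Then*
$$
|E|\le C_d\,\lambda\sqrt{\frac{L'}{rK}}\;|V| .
$$

The bound is independent of both $\eta$ and $G$.

*Proof.* Put $\tau=r/L'$ and $\rho=\tau K\eta$. The square root in the claim equals $\sqrt{\eta/\rho}$, so we may assume that $\eta\le\rho$. Define
$$
F(y)=\max_{u\in V}\{u^Ty-G(u)\},\qquad\Phi=F+\tau\varphi .
$$
Then $F^*$ equals $G$ on $V$ and $+\infty$ elsewhere. Thus $y\in S_\eta(u)$ if and only if $u\in\partial_\eta F(y)$. For all $p$ and all $\rho'\ge0$,
$$
\partial_{\rho'}F(p)+\tau\partial\varphi(p)\subseteq\partial_{\rho'}\Phi(p).\tag{8}
$$
Since $\Phi$ is $2r$-Lipschitz, $\operatorname{dom}\Phi^*\subseteq2V$. By (8), the convex function $\Gamma_\Phi(p,\cdot)$ is bounded on a translate of $V$. It also vanishes somewhere, so $\partial_{\rho'}\Phi(p)$ has nonempty interior when $\rho'>0$.

We use the following basis for a convex body $W$. Choose $b_1,\dots,b_d\in W-W$ maximizing $b(W)=|\det(b_1,\dots,b_d)|$. By Cramer's rule, every element of $W-W$ has coordinates in $[-1,1]$ in this basis. Also, $W$ contains a translate of each segment $[0,b_i]$, and hence the Minkowski average of these translates. Therefore
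$$
\omega(W,z)\le\sum_i|b_i^Tz|,\qquad b(W)\le d^d|W| .\tag{9}
$$

For $p\in\mathbb R^d$, put $W_p=\partial_{2\rho}\Phi(p)$ and
$$
E_p=\Big\{u\in\partial_{2\rho}F(p)\ \Big|\ \omega(W_p,y'-y'')>\frac{\rho}{2\lambda}\text{ for some }y',y''\in S_\eta(u)\Big\}.
$$

*Step 1: each point of $E$ belongs to many sets $E_p$.* Let $u\in E$, with $y,y',y''$ as in the statement, and put $W=\partial_\rho\Phi(y)$. We have $\Delta\Phi(y;\lambda(y'-y''))>\tau K\eta=\rho$. By Lemma 5.3,
$$
\omega(W,y'-y'')>\rho/(2\lambda).
$$
Let $U=\{p\mid\omega(W,p-y)\le\rho/2\}$ and take $p\in U$. For $\zeta\in W$, Lemma 5.3 gives
$$
\Gamma_\Phi(p,\zeta)=\Gamma_\Phi(y,\zeta)+\Phi(p)-\Phi(y)-\zeta^T(p-y)\le2\rho ,
$$
so $W\subseteq W_p$. Next, take $\xi\in\partial\varphi(y)$. Then $u+\tau\xi\in W$ by (8), and
$$
\Gamma_F(p,u)\le\eta+F(p)-F(y)-u^T(p-y)\le\eta+\Phi(p)-\Phi(y)-(u+\tau\xi)^T(p-y)\le2\rho .
$$
Thus $u\in E_p$ for every $p\in U$.

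By (9), the set $U-y$ contains $\{z\mid\sum_i|b_i^Tz|\le\rho/2\}$, whose volume is $\rho^d/(d!\,b(W))$. Consequently,
$$
\int_{\{p\,\mid\,u\in E_p\}}|W_p|\,dp\ge|U|\,|W|\ge\frac{\rho^d}{d!\,d^d}\quad\text{for every }u\in E.\tag{10}
$$

*Step 2: each set $E_p$ is small.* Fix $p$, and let $b_1,\dots,b_d$ now be the basis chosen for $W_p$. By (8), the set $\partial_{2\rho}F(p)$ lies in a translate of $W_p$. In the coordinates of this basis it therefore lies in a cube of side one.

Put $\gamma=1/(2\lambda d)$. If $u\in E_p$, then by (9) there are an index $i$ and points $y',y''\in S_\eta(u)$ with $|b_i^T(y'-y'')|>\gamma\rho$. On a line $u_0+\mathbb Rb_i$, consider
$$
\chi(s)=\Gamma_F(p,u_0+sb_i).
$$
For $y\in S_\eta(u_0+sb_i)$, the number $b_i^T(y-p)$ is an $\eta$-subgradient of $\chi$ at $s$. So the points of $E_p$ on this line with index $i$ belong to the set $T$ of Lemma 5.4. Integrating over parallel lines and summing over $i$, we obtain
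$$
|E_p|\le24d\gamma^{-1}\sqrt{\eta/\rho}\;b(W_p)\le48d^{d+2}\lambda\sqrt{\eta/\rho}\;|W_p| .\tag{11}
$$

*Step 3: double counting.* Integrate (10) over $E$ and change the order of integration. By (11) and Lemma 5.2,
$$
\frac{\rho^d|E|}{d!\,d^d}\le\int|E_p|\,|W_p|\,dp\le48d^{d+2}\lambda\sqrt{\frac\eta\rho}\,\Big(\frac{8\pi e^2\rho}{d}\Big)^d2^d|V| .
$$
The factor $\rho^d$ cancels, and the theorem follows. □

### 5.3 Running time

We apply Theorem 5.5 to one term at a time, so that its constant depends on $w$ and not on $n$. From now on $\lambda=3\cdot2^{w+1}$.

**LEMMA 5.6.** *Let $v$ be uniformly distributed on $[-\sigma,\sigma]^n$, where $0<\sigma\le L$. For fixed $t$, $\eta>0$ and $K>0$, the event*
$$
\Delta\varphi_t\big(A_tx;\lambda A_t(x'-x'')\big)>K\eta\quad\text{for some }x,x',x''\in\Sigma_\eta(v)\tag{12}
$$
*has probability at most $C_wN\sqrt{L/(\sigma K)}$.*

*Proof.* Let $\mathcal E\subseteq[-\sigma,\sigma]^n$ be the set where (12) holds. Let $V\subset\mathbb R^{d_t}$ be the ball of radius $\sigma/n$ about the origin. By translation invariance,
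$$
|\mathcal E|=\int_{\mathbb R^n}\frac{|\{u\in V\mid\bar v+A_t^Tu\in\mathcal E\}|}{|V|}\,d\bar v .
$$
The integrand vanishes unless $\|\bar v\|_\infty\le(1+1/n)\sigma$, and this cube has volume at most $e(2\sigma)^n$.

For such $\bar v$, the function $G(u)=\mathcal G(\bar v+A_t^Tu)$ is convex and continuous on $V$. Moreover, $A_t\Sigma_\eta(\bar v+A_t^Tu)\subseteq S_\eta(u)$. Theorem 5.5 with $L'=8NL$ bounds the integrand by $C_w\sqrt{nNL/(\sigma K)}$. Since $n\le N$, the claim follows. □

**THEOREM 5.7.** *Assume **A1**–**A3** and let $\varepsilon\in(0,L]$.*

*(i) For every $v\in[-L,L]^n$, Algorithm 4.2 returns a global $\varepsilon$-minimizer of (1).*

*(ii) Fix the components, and let $v$ be uniformly distributed on $[-\sigma,\sigma]^n$, where $0<\sigma\le L$. For every $\beta\in(0,1)$, with probability at least $1-\beta$, the number of operations is at most*
$$
C_w\left(\frac{NL\,\ell}{\sigma\beta}\right)^{68w},\qquad\ell=\left\lceil\log_2\frac{18N^4L}{\varepsilon}\right\rceil .
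$$

*(iii) Fix the components. For almost every $v\in[-L,L]^n$, the number of operations is $O(\log^{32w+1}(1/\varepsilon))$ as $\varepsilon\to0$, with a constant depending on the instance.*

*Proof.* Part (i) follows from Lemma 5.1(i), since projection onto $X$ does not increase $f$.

A main iteration applies Lemma 3.2 at most $NR$ times, and this dominates its other work. Its cost is therefore
$$
O(m^4R^4)\le C_wN^{24w+4}\kappa^{8w}.\tag{13}
$$

Suppose that at iteration $k$ the event (12), taken at the level $2\eta_k$, fails for every $t$. Let $y_t\in3Q_t$. By Lemma 5.1, we have $x_k\in\Sigma_{2\eta_k}(v)$ and $M_ty_t\in\lambda Z_t(2\eta_k)$. The linearization errors at $-y_t$ are nonnegative, so
$$
\alpha_{1,t}(y_t)+\alpha_{2,t}(y_t)\le\Delta\varphi_t(A_tx_k;M_ty_t)\le2K\eta_k .
$$
It follows that
$$
\kappa\le2+4NK.\tag{14}
$$

The levels $\eta_k=2^{-k}\eta_0$ do not depend on $v$. Apply Lemma 5.6 to all $t\le N$ and $k<\ell$ with
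$$
K=C_w\frac{N^4\ell^2L}{\sigma\beta^2}.
$$
For a sufficiently large constant, the union bound shows that (14) holds at every iteration with probability at least $1-\beta$. Summing (13) then gives at most
$$
C_wN^{64w+4}\,\ell^{16w+1}(L/\sigma)^{8w}\beta^{-16w}
$$
operations. This proves (ii).

For (iii), take $\sigma=L$ and use $K=(k+1)^4$ at iteration $k$. The probabilities in Lemma 5.6 are then summable. By the Borel–Cantelli lemma and (14), $\kappa=O(k^4)$ for almost every $v$. The iterates do not depend on $\varepsilon$, so summing (13) completes the proof. □

## 6 Examples, constraints and lower bounds

### 6.1 Problems of bounded width

Suppose that each $A_t$ selects some coordinates. Then the quantity in **A3** counts the variables that occur both in $I$ and in $I^c$. Given a tree decomposition with bags of size at most $w$, attach each term to a bag containing its variables, and make the tree binary by repeating bags. The variables shared across any edge lie in one bag, so **A3** holds.

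In particular, any sum of DC terms in the pairs $(x_{i-1},x_i)$ has width at most two. This includes Problem 10 of [11], whose minimizers lie in $X$, after $x_i^2$ is continued linearly outside $[-1,1]$.

A further term depending on $r$ arbitrary linear forms can be attached at a new root. This increases each rank in **A3** by at most $r$. Separable and chained problems with a bounded number of dense coupling forms are therefore covered as well.

### 6.2 DC constraints

Let $g_t=g_{1,t}-g_{2,t}$, where the components satisfy **A2**. We add to (1) the constraints
$$
g_t(A_tx)\le b,\qquad t=1,\dots,N,\tag{15}
$$
and denote the optimal value by $P(b)$.

**THEOREM 6.1.** *Assume **A1**–**A3**, let $\sigma,\varepsilon\in(0,L]$, and suppose that (15) has a solution in $X$ for $b=0$. There is a deterministic method that, for every $v\in[-L,L]^n$ and $b\ge0$, returns $x\in X$ with*
$$
f(x)\le P(b)+\varepsilon\qquad\text{and}\qquad g_t(A_tx)\le b+\varepsilon\ \text{ for all }t.
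$$
*If $(v,b)$ is uniformly distributed on $[-\sigma,\sigma]^n\times[0,\sigma]$ and $\beta\in(0,1)$, then with probability at least $1-\beta$ it uses at most $C_w(NL\ell/(\sigma\beta))^{O(w)}$ operations.*

*Proof.* For $j=0,1,\dots$, apply Algorithm 4.2 to
$$
f(x)+2^j\sum_t\max\{0,g_t(A_tx)-b\}.
$$
Stop when the largest violation $\theta\ge0$ at the returned point is at most $\varepsilon$. Since
$$
\max\{0,g_t-b\}=\max\{g_{1,t}-b,\,g_{2,t}\}-g_{2,t},
$$
these problems satisfy **A1**–**A3** with the constant $(1+2^j)L$. Every returned point satisfies
$$
f(x)+2^j\theta\le P(b)+\varepsilon.\tag{16}
$$
The oscillation of $f$ on $X$ is at most $\Omega=6N^2L$. Hence the method stops, and its output is as claimed.

Fix $v$ and $c>0$. Call $b$ *bad* if $P(b)-P(b')>c(b'-b)$ for some $b'>b$. The function $P$ is nonincreasing on $[0,\infty)$ with total variation at most $\Omega$. Thus any disjoint family of such intervals $[b,b']$ has total length at most $\Omega/c$. By the Vitali covering lemma, the bad set has measure at most $5\Omega/c$. For $c=10\Omega/(\sigma\beta)$, the probability that $b$ is bad is at most $\beta/2$.

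If $b$ is not bad, then $f(x)\ge P(b+\theta)\ge P(b)-c\theta$. Together with (16), this gives $\theta\le\varepsilon$ as soon as $2^j\ge c+1$. So the method stops at some $j\le j_0=\lceil\log_2(c+1)\rceil$.

Now condition on $b$, and apply Theorem 5.7(ii) to the problems $j=0,\dots,j_0$, each with failure probability $\beta/(2j_0+2)$. Since $2^{j_0}=O(N^2L/(\sigma\beta))$, the bound follows. □

### 6.3 Lower bounds

The following bounds use the usual covering argument for methods with a guarantee (compare [2]).

**PROPOSITION 6.2.** *Consider a deterministic method that returns a global $\varepsilon$-minimizer for every instance satisfying **A1**–**A3**.*

*(i) Let $0\le\sigma\le L$. There are components with $n=w$ such that, for every $v\in[-\sigma,\sigma]^n$, the number of oracle calls is at least*
$$
\left(\frac{L}{8w(w\sigma+\varepsilon)}\right)^{w/2}-1 .
$$

*(ii) Suppose that the oracle gives only values and Clarke subgradients of the differences $f_{1,t}-f_{2,t}$, and let $4\varepsilon\le\sigma\le L/4$. There are components with $n=1$ such that, for every $v\in[-\sigma,\sigma]$, the number of calls is at least $L/(6\sqrt{\sigma\varepsilon})-1$.*

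*Proof.* (i) Use a single nonzero term, with $A_t=\mathrm{Id}$. Let both components equal $L\|x\|^2/(4w)$ for $\|x\|\le2w$, continued radially with slope $L$. Put $r^2=8w(w\sigma+\varepsilon)/L$. We may assume that $r\le1$.

For $c\in X$, replace $f_2$ by the maximum of $f_2$ and its tangent plane at $c$ raised by $2(w\sigma+\varepsilon)$. This changes the instance only within distance $r$ of $c$. The new objective is at most $-w\sigma-2\varepsilon$ at $c$, and at least $-w\sigma$ at the points of $X$ outside that ball.

Hence, in the original run, every $c\in X$ must be within distance $r$ of a query or of the output. Otherwise the method would repeat that run on the modified instance and fail. Comparison of volumes gives the bound.

(ii) Let $f_2=0$, and let $f_1(x)=\sigma x^2$ on $[-1,1]$, continued linearly. The $\varepsilon$-minimizers form an interval of length $2\sqrt{\varepsilon/\sigma}$. For $c$ in this interval, the components
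$$
f_1(x)+\tfrac L2|x-c|\qquad\text{and}\qquad\max\{3\varepsilon,\tfrac L2|x-c|\}
$$
satisfy **A2**. They lower $f(c)$ by $3\varepsilon$ and change $f$ only within distance $6\varepsilon/L$ of $c$. The same covering argument applies. □

Part (i) with $\sigma=0$ shows that the perturbation is necessary. For $\sigma>0$ it shows that the exponent in (2) has the right order in $w$. Part (ii) shows that, even after the perturbation, separate access to the DC components reduces the dependence on the accuracy exponentially.

## 7 Conclusions

We have shown that Lipschitz DC problems of bounded width can be solved globally in smoothed polynomial time, with a cost polynomial in the number of correct digits. Only values and arbitrary subgradients of the convex components of the terms are needed. The answer is correct for every linear term in the stated range, and randomness enters only in the running time.

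The result has three limitations. The bound holds with high probability, and we do not claim it in expectation. It counts exact real operations, so bit complexity is not addressed. Its exponent has not been optimized, and the method has not been tested numerically. The theorem concerns a new method and makes no claim about the global behavior of the bundle method of [11].

## References

[1] S. Arya, G.D. da Fonseca and D.M. Mount: Polytope approximation and the Mahler volume. *Proceedings of SODA*, 29–42, 2012.

[2] F. Bachoc, T. Cesari and S. Gerchinovitz: Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977, 2021.

[3] R. Beier and B. Vöcking: Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4):855–881, 2006.

[4] D. Bienstock and G. Muñoz: LP formulations for polynomial optimization problems. *SIAM Journal on Optimization*, 28(2):1121–1150, 2018.

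[5] D. Cortild and C. Cartis: From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282, 2026.

[6] W.H. Cunningham and J. Geelen: On integer programming and the branch-width of the constraint matrix. *Proceedings of IPCO*, 158–166, 2007.

[7] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis: Generic minimizing behavior in semialgebraic optimization. *SIAM Journal on Optimization*, 26(1):513–534, 2016.

[8] K. Du and R.B. Kearfott: The cluster problem in multivariate global optimization. *Journal of Global Optimization*, 5:253–265, 1994.

[9] R. Horst and H. Tuy: *Global Optimization: Deterministic Approaches.* Springer, 1990.

[10] O.H. Ibarra and C.E. Kim: Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22(4):463–468, 1975.

[11] K. Joki, A.M. Bagirov, N. Karmitsa and M.M. Mäkelä: *New Proximal Bundle Method for Nonsmooth DC Optimization.* TUCS Technical Report 1130, 2015.

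[12] J.A. Kelner and E. Nikolova: On the hardness and smoothed complexity of quasi-concave minimization. *Proceedings of FOCS*, 472–482, 2007.

[13] B. Klartag: On convex perturbations with a bounded isotropic constant. *Geometric and Functional Analysis*, 16(6):1274–1290, 2006.

[14] K. Mulmuley, U.V. Vazirani and V.V. Vazirani: Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

[15] F.M. Pirani: DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319, 2026.

[16] F.M. Pirani and F. Ulus: Global solution algorithms for DC programming via polyhedral approximations of convex functions. *Journal of Global Optimization*, 93(2):335–357, 2025.

[17] N. Robertson and P.D. Seymour: Graph minors. X. Obstructions to tree-decomposition. *Journal of Combinatorial Theory, Series B*, 52:153–190, 1991.

[18] R.T. Rockafellar: *Convex Analysis.* Princeton University Press, 1970.

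[19] H. Röglin and B. Vöcking: Smoothed analysis of integer programming. *Mathematical Programming*, 110:21–56, 2007.

[20] H.S. Ryoo and N.V. Sahinidis: A branch-and-reduce approach to global optimization. *Journal of Global Optimization*, 8:107–138, 1996.

[21] D.A. Spielman and S.-H. Teng: Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463, 2004.
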